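\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\Bs}{\mathbf B^{\ast}}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}

\title{\bf A sharp bound on the control time of $2$-coupled cascade hyperbolic systems with bounded couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

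\begin{document}
\maketitle

\paragraph{AMS subject classifications:} 93B05, 93B07, 35L05, 35L90.

\begin{abstract}
We consider the cascade system $u_1''+Au_1=0$, $u_2''+Au_2+Cu_1=0$, observed through $u_2$ only. Suppose that the scalar equation is observable both through the observation operator and through a partially coercive coupling $C$. Alabau-Boussouira proved that the cascade is then observable, after a time which grows linearly with the ratio $\kappa$ between the size of $C$ and its mean coercivity. We prove that any time larger than $\tau+8\sqrt{\alpha_0\kappa}$ suffices, where $\tau$ and $\alpha_0$ come from the scalar estimates. In the abstract class, neither the exponent $1/2$ nor the constant $8$ can be lowered. The coupling may depend on time, and no compactness or smoothness is required.

For wave equations with a measurable coupling $\one_O\le c\le M$, this gives a control time $O(\sqrt M)$ when $O$ and the control region satisfy the Geometric Control Condition (GCC). For smooth couplings on closed manifolds, the minimal time is known to be bounded independently of $M$. We show that this fails for measurable couplings. On the flat torus $\TT^d$, for suitable fixed regions satisfying (GCC) and for large $M$, a Baire-generic time-independent coupling requires a time at least $M^{1/2-\varepsilon}$ if $d\ge4$, and at least a constant times $M^{1/4}$ if $d=3$.
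\end{abstract}

\section{Introduction}

Following J.-L. Lions \cite{Lions89}, a control of the wave equation is called insensitizing if it makes a weighted norm $\iint c\,y^2$ of the solution stationary with respect to perturbations of the initial data. Such controls are obtained by steering to rest a cascade system of the form
\begin{equation}\label{intro}
y_{1,tt}-\Delta y_1+c\,y_2=0,\qquad y_{2,tt}-\Delta y_2=\one_\omega v,
\end{equation}
in which the control $v$ reaches $y_1$ only through the coupling. In the original problem $c$ is a characteristic function, so it is natural to allow bounded measurable couplings. This paper concerns the time needed to control \eqref{intro} and its abstract version.

\medskip
\noindent{\bf Overview of the literature on hyperbolic cascade systems}
\medskip

D\'ager \cite{Dager} treated the one-dimensional problem by using the periodicity of the free waves. Rosier and de Teresa \cite{RdT} extended this approach to periodic groups. Tebou \cite{Tebou} considered higher dimensions, with overlapping control and coupling regions.

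The general result is due to Alabau-Boussouira \cite[Theorems 2.7 and 2.8]{AB}. For an abstract cascade with a partially coercive coupling, observability in large time holds if and only if the scalar equation is observable through the observation operator and through the coupling. Her proof uses the two-level energy method of \cite{AB03,ABL}. It gives an explicit time $T_3$, which grows linearly with the contrast $\kappa$ of the coupling, defined in \eqref{Tstar} below. Longer cascades are studied in \cite{ABn}. Section 5 of \cite{AB} asks for direct and constructive arguments leading to the minimal time.

For smooth $c\ge0$ on a compact manifold without boundary, Dehman, Le Rousseau and L\'eautaud \cite{DLRL} determined the minimal time. It is the time needed for every geodesic to visit $\omega$, then $\{c>0\}$, then $\omega$ again. In particular it does not depend on the size of $c$. Cui, Laurent and Wang \cite{CLW} extended this description by rays to general smooth systems on such manifolds. Couplings depending on space and time were considered in one dimension in \cite{AKM}.

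Rough coefficients are known to obstruct the observability of a single wave equation when they occur in the principal part \cite{CZ,FZ}. A recent counterexample with a time-dependent potential is given in \cite{LLZ}. The obstruction found below is of a different kind: each scalar equation has constant coefficients, and the coupling is nonnegative and independent of time.

\medskip
\noindent{\bf Main results of the paper}
\medskip

In view of \cite{DLRL}, one could suspect that the growth of $T_3$ with $\kappa$ is only an effect of the proof. We show that the true worst-case growth in the abstract class is $\sqrt\kappa$.
\begin{itemize}
\item Theorem \ref{suff} gives the observability estimates of \cite[Theorem 2.7]{AB} for every $T>\tau+8\sqrt{\alpha_0\kappa}$, under weaker hypotheses. The resolvent of $A$ need not be compact. The coupling need not be smooth, may depend on time, and only has to be positive on average along free waves.
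\item Theorem \ref{opt} shows that this time is asymptotically optimal, constant included, already for autonomous abstract systems that satisfy the hypotheses of \cite{AB}.
\item Theorem \ref{wave} gives the time $K\sqrt M$ for wave equations under (GCC), with internal or boundary observation, for all measurable $\one_O\le c\le M$.
\item Theorem \ref{lower} shows that the exponent $1/2$ is optimal even for time-independent scalar couplings, for suitable regions in flat tori of dimension $d\ge4$. In dimension $3$ it gives a lower bound with exponent $1/4$. Thus, for measurable couplings in dimension $d\ge 3$, the minimal time has no general bound in terms of geometric control times.
\end{itemize}
These results concern the worst case in a class of couplings. They do not compute the minimal time of an individual system, which for smooth couplings on closed manifolds is given by \cite{DLRL}.

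The upper bound starts from two ingredients of \cite{AB}: the identity \eqref{hprime}, and the scalar estimate with a source term, which comes from \cite{AB03,ABL}. The new step is to combine them into a Riccati inequality, whose blow-up time bounds the control time. The lower bound for waves uses couplings that oscillate at the wavelength of the solution and transfer amplitude between rays, as in Bragg scattering. They are designed to guide $u_2$ around the observation region.

\section{Observability and controllability of abstract $2$-coupled cascade systems}

\subsection{Observability by a single observation}

Let $H$ and $G$ be real Hilbert spaces; complex spaces are regarded as real ones. The norm and scalar product of $H$ are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We study
\begin{equation}\label{sys}
\begin{cases}
u_1''+Au_1=0,\\
u_2''+Au_2+C(t)u_1=0.
\end{cases}
\end{equation}
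Throughout, $A$ is self-adjoint and bounded below by a positive constant, and $C:[0,\infty)\to\mathcal L(H)$ is bounded and strongly measurable. We set $H_k=D(A^{k/2})$ for $k\ge0$ and $H_{-k}=H_k'$. A capital letter denotes a pair such as $P=(p,p')$, and
\[
e_k(P)=\tfrac12\big(|A^{k/2}p|^2+|A^{(k-1)/2}p'|^2\big).
\]
The observation operator $\Bs\in\mathcal L(H_2\times H_1;G)$ is always assumed admissible. This means that, for $p''+Ap=f$ on a bounded interval $I$, the function $\Bs P\in L^2(I;G)$ depends continuously on the initial data in $H_1\times H$ and on $f\in L^2(I;H)$.

System \eqref{sys} is well posed, in both time directions, for $U_1\in H\times H_{-1}$ and $U_2\in H_1\times H$. The energy $e_0(U_1)$ is conserved. We call the system \emph{observable in time $T$} if, for some constant $K$, all solutions satisfy
\[
e_0(U_1)+e_1(U_2)(0)\le K\,\mathcal O_T,\qquad\text{where }\mathcal O_T=\int_0^T\|\Bs U_2\|_G^2\,dt .
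\]

\subsubsection{Main results on the observability time}

The following hypotheses involve positive constants $\tau,\alpha_0,\eta_0,a,\beta$. They are required on every interval $I\subset[0,\infty)$ of length $\tau$.
\begin{itemize}
\item[(B)] Every solution of $p''+Ap=f\in L^2(I;H)$ with data in $H_1\times H$ satisfies
\[
\int_Ie_1(P)\le\alpha_0\int_I|f|^2+\eta_0\int_I\|\Bs P\|_G^2 .
\]
\item[(C)] Every solution of $u''+Au=0$ with data in $H\times H_{-1}$ satisfies
\[
\int_I\langle Cu,u\rangle\ge a\tau\,e_0(U),\qquad \int_I|Cu|^2\le\beta\int_I\langle Cu,u\rangle .
\]
\end{itemize}

\begin{Remark}\label{hyp}
Hypothesis (B) holds for some $\alpha_0,\eta_0$ as soon as the free scalar equation is observable through $\Bs$ in time $\tau$. Indeed, $p$ is the sum of a free solution and of a solution with zero initial data, and the energy and the observation of the latter are bounded by a multiple of $\int_I|f|^2$.

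The hypotheses of \cite{AB} include $|Cw|^2\le\beta\langle Cw,w\rangle$ and $\alpha|\Pi w|^2\le\langle Cw,w\rangle$, where free solutions satisfy $\tau e_1(W)\le\gamma_0\int_0^\tau|\Pi w'|^2$. Taking $w=-A^{-1}u'$, so that $w'=u$, gives (C) with $a=\alpha/\gamma_0$. Hence the hypotheses of \cite[Theorem 2.7]{AB} imply (B) and (C) for every $\tau$ larger than the two scalar observability times.

The first inequality in (C) always implies the second with $\beta=2a^{-1}\sup_t\|C(t)\|^2$. No pointwise sign condition is therefore needed.
\end{Remark}

\begin{Theorem}[Sufficient time]\label{suff}
Assume (B) and (C), and set
\begin{equation}\label{Tstar}
\kappa=\beta/a,\qquad T_*=\tau+8\sqrt{\alpha_0\kappa}.
\end{equation}
For every $T>T_*$, the solutions of \eqref{sys} satisfy
\begin{equation}\label{obs}
e_0(U_1)\le d_1\,\mathcal O_T,\qquad e_1(U_2)(0)\le d_2\,\mathcal O_T,
\end{equation}
where, with $S=T-\tau$,
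\[
d_1=\frac{128\,\eta_0}{a^2S\,(S^2-64\alpha_0\kappa)},\qquad
d_2=\min_{\tau\le L\le T}\Big(\frac{4\eta_0}{L}+4\beta^2(2\alpha_0+L^2)\,d_1\Big).
\]
Moreover,
\begin{equation}\label{obs2}
\int_0^Te_1(U_2)\le(2\eta_0+4\alpha_0\beta^2Td_1)\,\mathcal O_T,\qquad
\int_0^T\langle Cu_1,u_1\rangle\le3\beta Td_1\,\mathcal O_T .
\end{equation}
\end{Theorem}

For comparison, the time $T_3$ of \cite{AB} is at least a numerical multiple of $\sqrt{\alpha_0}\,\kappa$. The four constants above are $O(T^{-3})$, $O(T^{-1})$, $O(1)$ and $O(T^{-2})$ as $T\to\infty$, which are the rates obtained there.

\begin{Theorem}[Optimality]\label{opt}
For each $\varepsilon\in(0,8)$ there are $\tau,\alpha_0,\eta_0,a>0$ with the following property. For every sufficiently large $\beta$, some system \eqref{sys} satisfies (B) and (C) with these constants and is not observable in time $(8-\varepsilon)\sqrt{\alpha_0\kappa}$.

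In this system $A$ has compact resolvent. The coupling $C$ is independent of time, self-adjoint, coercive and bounded on $H_1$. The scalar equation is observable through $\Bs$ in every positive time.
\end{Theorem}

Theorem \ref{suff} also extends the characterization of \cite{AB} to time-dependent couplings.

\begin{Corollary}\label{iff}
Assume that $|C(t)w|^2\le\beta\langle C(t)w,w\rangle$ for all $t$ and $w$. The following are equivalent:
\begin{itemize}
\item[(i)] for some $T$, system \eqref{sys} is observable on all intervals $[s,s+T]$, $s\ge0$, with a constant independent of $s$;
\item[(ii)] hypotheses (B) and (C) hold for some $\tau,\alpha_0,\eta_0,a$.
\end{itemize}
\end{Corollary}

\subsubsection{Proofs of the main results on the observability time}

\begin{Lemma}\label{riccati}
Let $a,\mu>0$, let $g\in C^1([0,S])$ be real, and let $q\ge0$ be integrable. If $g'\ge a$ and $g^2\le\mu g'+q$, then
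\[
\int_0^Sq\ge\frac{a^2}{32}\,S\Big(S^2-\frac{16\mu}{a}\Big).
\]
\end{Lemma}

\begin{proof}
Put $\ell=aS/4$. The set $\{|g|\le\ell\}$ has measure at most $2\ell/a=S/2$. On its complement, $1\le\mu g'/g^2+q/\ell^2$. Since $g$ is increasing, the integral of $g'/g^2$ over $\{|g|>\ell\}$ is at most $2/\ell$. Therefore $S/2\le2\mu/\ell+\ell^{-2}\int_0^Sq$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
To prove the first estimate we may assume that $e_0(U_1)=1$. As in \cite{AB}, let
\[
h=\langle u_1',u_2\rangle_{H_{-1},H_1}-\langle u_2',u_1\rangle .
\]
Then $-h$ is the scalar product in $H_1\times H$ of $U_2$ with the free solution $(-A^{-1}u_1',u_1)$. Duhamel's formula and the Cauchy--Schwarz inequality show that $h$ is absolutely continuous and
\begin{equation}\label{hprime}
h'=\langle Cu_1,u_1\rangle,\qquad h^2\le4e_1(U_2).
\end{equation}
For $t\in[0,S]$ let $I_t=[t,t+\tau]$ and
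\[
g(t)=\frac1\tau\int_{I_t}h,\qquad q(t)=\frac{4\eta_0}\tau\int_{I_t}\|\Bs U_2\|_G^2 .
\]
By (C), $g'(t)=\tau^{-1}\int_{I_t}\langle Cu_1,u_1\rangle\ge a$. Using in turn \eqref{hprime}, (B) and (C), we get
\[
g(t)^2\le\frac4\tau\int_{I_t}e_1(U_2)\le\frac{4\alpha_0}{\tau}\int_{I_t}|Cu_1|^2+q(t)\le4\alpha_0\beta\,g'(t)+q(t).
\]
Since $\int_0^Sq\le4\eta_0\mathcal O_T$, Lemma \ref{riccati} with $\mu=4\alpha_0\beta$ gives $1\le d_1\mathcal O_T$.

Now let $E=e_0(U_1)$ be arbitrary, so that $|u_1|^2\le2E$. On an interval $I$ of length $\tau$, (C) and the Cauchy--Schwarz inequality give $\int_I|Cu_1|^2\le\beta^2\int_I|u_1|^2\le2\beta^2\tau E$. For $L\in[\tau,T]$, cover $[0,L]$ by at most $2L/\tau$ subintervals of length $\tau$, with overlap at most two. Summing and using (B), we obtain
\begin{equation}\label{cover}
\int_0^L|Cu_1|^2\le4\beta^2LE,\qquad\int_0^Le_1(U_2)\le4\alpha_0\beta^2LE+2\eta_0\mathcal O_T .
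\end{equation}
With $L=T$ and $E\le d_1\mathcal O_T$, this yields \eqref{obs2}. Finally, the energy estimate gives
\[
e_1(U_2)(0)\le2e_1(U_2)(t)+L\int_0^L|Cu_1|^2\qquad(0\le t\le L).
\]
Averaging in $t$ and using \eqref{cover} proves the second estimate in \eqref{obs}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
Theorem \ref{suff}, applied to $C(s+\cdot)$, shows that (ii) implies (i). For the converse we take $\tau=T$ and argue as in \cite{AB}. The solutions with $u_1=0$ give scalar observability, hence (B). For those with $U_2(s)=0$, admissibility gives
\[
e_0(U_1)\le K\int_s^{s+T}|Cu_1|^2\le K\beta\int_s^{s+T}\langle Cu_1,u_1\rangle,
\]
hence (C).
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
We build a vector-valued string equation for which the Riccati inequality is nearly an equality. Fix $\rho\in(0,1/2)$. The parameter $N$ will be large in terms of $\rho$. Put
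\[
\tau=2\pi\rho,\qquad\alpha_0=\frac{1+\rho}4,\qquad a=1-2\rho,\qquad\beta=(1+2\rho)N,\qquad X=(2-\rho)\sqrt N .
\]

\emph{Step 1: the observation matrix.} Let $\sigma=\sqrt{1-\rho^2}$, $\ee=(1,0,0)$ and
\[
\vartheta(x)=\big(\sigma,\ \rho\cos(x/\rho),\ \rho\sin(x/\rho)\big).
\]
This curve is $\tau$-periodic, and $\vartheta,\vartheta'$ are orthonormal. Let $b(x)$ be the orthogonal projection onto $\vartheta(x)^\perp$. There is $K_\rho\ge1$ such that
\begin{equation}\label{ode}
\int_J|z|^2\le(1+\rho)\int_J|z'|^2+K_\rho\int_J|bz|^2
\end{equation}
for all intervals $J$ of length $\tau$ and all $z\in H^1(J;\CC^3)$. By rotation about $\ee$ it is enough to consider one interval. If \eqref{ode} failed for every $K_\rho$, Rellich's theorem would give $z$ with $bz=0$, $\int|z|^2=1$ and $(1+\rho)\int|z'|^2\le1$. But then $z=r\vartheta$ with $r$ scalar, so $|z'|^2=|r'|^2+|r|^2\ge|z|^2$, a contradiction.

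\emph{Step 2: the coupling matrix.} Let $g$ solve $g'=\max(1,g^2/N)$, $g(0)=0$. It is odd, equal to $x$ on $[0,\sqrt N]$, and equal to $N/(2\sqrt N-x)$ on $[\sqrt N,2\sqrt N)$. For $|x|\le X+\tau$ we have $1\le g'\le4\rho^{-2}$, and there we define
\[
y=\frac{g\,\vartheta}{\sigma},\qquad c_0=\frac{y'\otimes y'}{g'}+\rho N\,(\mathrm{Id}-\ee\otimes\ee).
\]
Since $y'\cdot\ee=g'>0$, the symmetric matrix $c_0$ is positive definite and $c_0\ee=y'$. It is Lipschitz in $x$, and for large $N$
\[
\|c_0\|\le\frac{g'^2+g^2}{\sigma^2g'}+\rho N\le\frac{4\rho^{-2}+N}{1-\rho^2}+\rho N\le\beta .
\]
Let $\bar c$ be the mean of $c_0$ over an interval $[x,x+\tau]$. By periodicity of $\vartheta$ we have $\bar c\,\ee=k\vartheta(x)/\sigma$, where $k\in[1,4\rho^{-2}]$ is the mean of $g'$. For a real vector $z=s\ee+z^\perp$ with $z^\perp\perp\ee$, and for large $N$, it follows that
\[
\bar cz\cdot z\ge s^2-\frac{2k\rho}{\sigma}|s|\,|z^\perp|+\rho N|z^\perp|^2\ge(1-\rho)|z|^2 .
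\]
Let $\mathbb S$ be a circle whose length is a multiple of $\tau$ larger than $2X+4\tau$. Choose a smooth $0\le\chi\le1$, supported in $[-X,X]$ and equal to $1$ on $[-X+1,X-1]$. Set $c=\chi c_0+(1-\chi)\beta\,\mathrm{Id}$ on $\mathbb S$. Then $0<c\le\beta$, and $c\ge c_0$ for $|x|\le X+\tau$. So the mean of $c$ over any arc of length $\tau$ is at least $1-\rho$.

\emph{Step 3: the operators.} Let $H\subset L^2(\mathbb S;\CC^3)$ be the closed span of the Fourier modes of frequency at least $n_0=\beta/(\rho\tau)$, and let $\Pi$ be the orthogonal projection onto $H$. Define
\[
\Lambda=-i\partial_x,\qquad A=\Lambda^2,\qquad Cu=\Pi(cu),\qquad\Bs P=(bz_+,z_-),\quad z_\pm=p_t\mp p_x,
\]
with $G=L^2(\mathbb S;\CC^3)^2$. The operators $A$ and $C$ have the stated properties. If $p''+Ap=f$, then
\[
(\partial_t\pm\partial_x)z_\pm=f,\qquad4e_1(P)=|z_+|^2+|z_-|^2 .
\]
Applying \eqref{ode} to $z_+$ along each characteristic gives (B), with $\eta_0=K_\rho/4$. The integral of $b$ over any nontrivial interval is positive definite, so the scalar equation is observable in every positive time.

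The second inequality in (C) follows from $0\le C\le\beta$. For the first, write a free solution as $u=u_++u_-$ with $u_\pm'=\mp i\Lambda u_\pm$, so that $e_0(U)=|u_+|^2+|u_-|^2$. As $u_\pm$ move by translation, Step 2 gives
\[
\int_I\langle Cu_\pm,u_\pm\rangle\ge(1-\rho)\tau|u_\pm|^2 .
\]
The operator $Y=\int_0^\infty e^{-s\Lambda}Ce^{-s\Lambda}ds$ satisfies $\Lambda Y+Y\Lambda=C$ and $\|Y\|\le\beta/(2n_0)$. Hence $\langle Cu_+,u_-\rangle=\frac{d}{dt}\langle iYu_+,u_-\rangle$, and
\[
2\Big|\int_I\langle Cu_+,u_-\rangle\Big|\le\frac{2\beta}{n_0}|u_+|\,|u_-|\le\rho\tau\,e_0(U).
\]
This proves (C).

\emph{Step 4: almost invisible solutions.} Let $T=2X-3$, and choose $\phi\in C_c^\infty((-X+1,-X+2))$ with $L^2$ norm $1$. Put $\phi_n(t,x)=\phi(x-t)e^{in(x-t)}$, where $n\to+\infty$ through the frequencies of $\mathbb S$. For $t\in[0,T]$, the function $\phi_n(t)$ is supported where $c=c_0$. Take $u_1=\Pi(\phi_n\ee)$, so that $e_0(U_1)\to1$. Prescribe the data of $u_2$ by $z_+(0)=-\Pi(y\phi_n(0))$ and $z_-(0)=0$.

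We have $(\mathrm{Id}-\Pi)(Fe^{inx})\to0$, uniformly for $F$ in compact subsets of $L^2$. So $Cu_1=y'\phi_n+o(1)$ and $z_+=-y\phi_n+o(1)$ in $C([0,T];L^2)$. Since $by=0$, it follows that $bz_+\to0$. Also
\[
z_-(t,x)=-e^{in(x+t)}\int_0^ty'(x+t-s)\,\phi(x+t-2s)\,e^{-2ins}\,ds+o(1),
\]
which tends to $0$ in $L^2((0,T)\times\mathbb S)$ by the Riemann--Lebesgue lemma and dominated convergence. Thus $\mathcal O_T\to0$, and the system is not observable in time $T$. Finally,
\[
\lim_{N\to\infty}\frac{2X-3}{\sqrt{\alpha_0\kappa}}=(8-4\rho)\sqrt{\frac{1-2\rho}{(1+\rho)(1+2\rho)}},
\]
which exceeds $8-\varepsilon$ for small $\rho$.
\end{proof}

\subsection{Controllability by a single control}

Let $C\in\mathcal L(H)$ be independent of time, and consider
\begin{equation}\label{ctrl}
y_1''+Ay_1+C^*y_2=0,\qquad y_2''+Ay_2=Bv,\qquad v\in L^2(0,T;G).
\end{equation}
We use the two settings of \cite{AB}, with state $(y_1,y_2,y_1',y_2')\in\mathcal Y$:
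\begin{itemize}
\item[(i)] $B\in\mathcal L(G,H)$, $\Bs P=B^*p'$ and $\mathcal Y=H_2\times H_1\times H_1\times H$;
\item[(ii)] $B\in\mathcal L(G,H_{-2})$, $\Bs P=B^*p$ and $\mathcal Y=H_1\times H\times H\times H_{-1}$.
\end{itemize}

\begin{Proposition}\label{dual}
In both settings, \eqref{ctrl} is well posed in $\mathcal Y$. It is exactly controllable in time $T$ if and only if \eqref{sys} is observable in time $T$. Under (B) and (C), it is therefore exactly controllable for all $T>T_*$.
\end{Proposition}

\begin{proof}
This is the usual duality argument \cite{Lions}; we check that it needs no regularity of $C$. In case (ii), solutions are defined by transposition, and $\int_0^T\langle v,\Bs U_2\rangle_G=\mathcal I(T)-\mathcal I(0)$ with
\[
\mathcal I=\sum_{j=1}^2\big(\langle y_j',u_j\rangle-\langle y_j,u_j'\rangle\big).
\]
In case (i), $C^*y_2\in C^1([0,T];H)$, so $(y_1,y_1')$ is continuous in $H_2\times H_1$. The same identity then holds with
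\[
\mathcal I=\langle y_1',u_1'\rangle+\langle Ay_1+C^*y_2,u_1\rangle+\langle y_2',u_2'\rangle+\langle A^{1/2}y_2,A^{1/2}u_2\rangle .
\]
In each case $\mathcal I$ identifies $\mathcal Y$ with the dual of the state space of \eqref{sys}. The adjoint of the map from $v$ to the final state is thus $(U_1,U_2)(T)\mapsto\Bs U_2$. The first map is onto if and only if the second is bounded below. Since \eqref{sys} is reversible, this is observability.
\end{proof}

\section{Main applications to wave equations}

\subsection{Cascade wave equations with measurable couplings}

We consider two situations. In the first, $\Omega$ is a smooth bounded domain whose boundary has no contact of infinite order with its tangents, and $A=-\Delta$ with Dirichlet conditions. In the second, $\Omega$ is a compact connected Riemannian manifold without boundary, and $A=1-\Delta$. In both, $H=L^2(\Omega)$ and $C$ is the multiplication by a function $c$.

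An open set $\omega\subset\Omega$ satisfies (GCC) if all generalized geodesics of some fixed length meet it. An open set $\Gamma_1\subset\partial\Omega$ satisfies (GCC) if they all meet it at a non-diffractive point. By the theorem of Bardos, Lebeau and Rauch \cite{BLR} (see \cite{RT} when there is no boundary), free finite-energy solutions then satisfy, for $\tau$ large enough,
\begin{equation}\label{blr}
e_1(W)\le K\int_0^\tau\!\!\int_\omega|w_t|^2,\qquad\text{respectively}\qquad e_1(W)\le K\int_0^\tau\!\!\int_{\Gamma_1}|\partial_\nu w|^2 .
\end{equation}
Both observations are admissible \cite{Lions}. They correspond to internal control in setting (i) and to Dirichlet boundary control in setting (ii).

\begin{Theorem}\label{wave}
Assume that the open set $O\subset\Omega$ and the observation region, $\omega$ or $\Gamma_1$, satisfy (GCC). There is $K$, depending only on $\Omega$ and these regions, with the following property. If $M\ge1$ and $c(t,x)$ is measurable with $\one_O\le c\le M$, then \eqref{sys} is observable in every time $T\ge K\sqrt M$. For given $M$ and $T$, the observability constant is uniform in $c$. If $c$ does not depend on $t$, then \eqref{ctrl} is exactly controllable in the same times.
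\end{Theorem}

For the lower bound we take $\Omega=\TT^d=(\R/2\pi\Z)^d$ with $d\ge3$, and internal observation. Let $m=\min(3,d-1)$, and identify $\TT^m$ with the slice $\TT^m\times\{0\}$. We use the following condition on the open sets $\omega$ and $O$.
\begin{itemize}
\item[(H)] There is a smoothly embedded closed $m$-dimensional ball $\cB\subset\TT^m$ whose interior contains $\overline\omega\cap\TT^m$ and which does not meet $\overline O$.
\end{itemize}
We equip $\mathcal C_M=\{c\in L^\infty(\TT^d):\one_O\le c\le M\}$ with the $L^1$ distance, for which it is complete. Let $T_{\min}(c)$ be the infimum of the times in which \eqref{sys} is observable. By Proposition \ref{dual}, this is also the minimal control time.

\begin{Theorem}\label{lower}
Let $d\ge3$.
\begin{itemize}
\item[(a)] There are open sets $\omega,O\subset\TT^d$ with disjoint closures which satisfy (H) and both satisfy (GCC).
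\item[(b)] Assume (H). Let $0<\nu<1/2$ if $d\ge4$, and let $\nu=1/4$ if $d=3$. There is $K\ge1$ such that, for every $M\ge K$, the couplings $c\in\mathcal C_M$ for which \eqref{sys} is not observable in time $(M/K)^\nu$ form a dense $G_\delta$ subset of $\mathcal C_M$.
\item[(c)] If $d\ge4$, (H) holds, and both regions satisfy (GCC), then
\[
\sup_{c\in\mathcal C_M}T_{\min}(c)=M^{1/2+o(1)}\qquad\text{as }M\to\infty .
\]
\end{itemize}
\end{Theorem}

\subsection{Insensitizing controls}

\begin{Corollary}\label{insens}
Under the hypotheses of Theorem \ref{wave}, let $c=c(x)$ and $T\ge K\sqrt M$. Let $\xi\in L^2((0,T)\times\Omega)$. Take initial data in $H_1\times H$ for internal control, or in $H\times H_{-1}$ for boundary control. Then there is $v\in L^2(0,T;G)$ such that the solution of $y''+Ay=\xi+Bv$ is at rest at time $T$, and the derivative of $\frac12\int_0^T\!\int_\Omega c\,y^2$ with respect to the initial data vanishes. In particular one may take $c=\one_O$.
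\end{Corollary}

\section{Proofs of the applications}

\subsection{Proofs of the positive results}

\begin{proof}[Proof of Theorem \ref{wave}]
Choose $\tau$ such that \eqref{blr} holds for $O$ and for the observation region. Remark \ref{hyp} gives (B). It also gives (C), with $\beta=M$ and with $a$ independent of $c$, because $c^2\le Mc$ and $c\ge\one_O$. Theorem \ref{suff} and Proposition \ref{dual} now apply, with any $K>\tau+8\sqrt{\alpha_0/a}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{insens}]
Consider \eqref{ctrl} with $y_2=y$, with $\xi$ added to the second equation, and with zero initial data for $y_1$. The uncontrolled final state belongs to $\mathcal Y$. By exact controllability and linearity, some $v$ makes the final state zero. The derivative of the functional in a given direction is $\int_0^T\langle cy,z\rangle$, where $z$ is a free solution. This equals $-[\langle y_1',z\rangle-\langle y_1,z'\rangle]_0^T=0$.
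\end{proof}

\subsection{Proof of the lower bound}

The component $u_1$ will be a packet of plane waves travelling along a long thin tube. We first determine which source terms for $u_2$ can be created by an oscillating positive coupling. We then find amplitudes for $u_2$ that vanish over $\cB$ and need only such sources. A geometric optics construction completes the proof.

Fix an integer $D\ge1$, with $D=1$ if $d=3$. We use complex solutions, which is harmless since the equations have real coefficients.

\subsubsection{The cell problem}

Let
\[
\mathcal Z=(1,0)+3\Z^2,\qquad\cK=\{k\in\mathcal Z:|k|=5^D\}.
\]
This is Schinzel's configuration \cite{Schinzel}, and it has exactly $2D+1$ points. Indeed, $5^{2D}$ has $4(2D+1)$ representations as a sum of two squares. They lie in the classes $(\pm1,0)$, $(0,\pm1)$ modulo $3$, which a quarter turn permutes cyclically. Note that $\cK\cap(-\cK)=\emptyset$.

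Let $V$ be the space of functions $w(\theta)=\sum_{k\in\cK}w_ke^{ik\cdot\theta}$ on $\R^2$. For functions of $\theta$, \emph{periodic} refers to the lattice $\frac{2\pi}3\Z^2$, and $[\,\cdot\,]$ denotes the mean value. For $f,w\in V$ the product $f\bar w$ is periodic, and we set $(f,w)=[f\bar w]=\sum f_k\bar w_k$. The function $\Xi=\sum_{k\in\cK}e^{ik\cdot\theta}$ satisfies $(\Xi,w)=\overline{w(0)}$. Let $(\rho,\phi)$ be the polar coordinates of $\theta$.

We shall use the following fact twice.
\begin{itemize}
\item[$(*)$] Let $q_0\in\CC$ with $|q_0|\ne1$, and let $p(\phi)$ be a trigonometric polynomial of degree less than $D$. Then $\re\big((e^{iD\phi}-q_0e^{-iD\phi})\bar p\big)$ has mean zero, and it vanishes identically only if $p=0$.
\end{itemize}
Indeed, this function is the real part of $e^{iD\phi}(\bar p-\bar q_0p)$, which has only positive frequencies. If it vanishes, then $\bar p=\bar q_0p$, and so $p=0$.

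\begin{Lemma}\label{profile}
The space $V$ has a basis $(w^j)_{|j|\le D}$ such that $w^j=\rho^{|j|}e^{ij\phi}+O(\rho^{|j|+1})$ as $\rho\to0$. Moreover, there is $q_0$ with $|q_0|\ne1$ such that $\psi=w^D-q_0w^{-D}$ has the following properties:
\begin{itemize}
\item[(a)] all its coefficients $\psi_k$ are nonzero;
\item[(b)] if $w\in V$ and $\re(\psi\bar w)\ge0$ on $\R^2$, then $w\in\CC\psi$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\phi_k$ be the polar angle of $k$. The Jacobi--Anger expansion in Bessel functions reads
\[
w=\sum_{j\in\Z}i^jJ_j(5^D\rho)\,e^{ij\phi}\,\mu_j(w),\qquad\mu_j(w)=\sum_{k\in\cK}w_ke^{-ij\phi_k}.
\]
By the Vandermonde determinant, the forms $\mu_j$, $|j|\le D$, are a basis of the dual of $V$. Their dual basis, suitably normalized, is $(w^j)$.

Let $p_k$ be the coefficients of $w^D$. None of them is zero. Otherwise the remaining $2D$ coefficients would solve the invertible system $\mu_j=0$, $-D\le j<D$, and $w^D$ would vanish. Comparing leading terms gives $w^{-D}(\theta)=(-1)^D\overline{w^D(-\theta)}$, so $w^{-D}$ has coefficients $(-1)^D\bar p_k$. Thus (a) holds whenever $|q_0|\ne1$.

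We claim that $|w^D|\not\equiv|w^{-D}|$. If two different ordered pairs of points on a circle centered at $0$ have the same nonzero difference, they are of the form $(k,l)$ and $(-l,-k)$. So the differences $k-l$ of distinct points of $\cK$ are all distinct. Equality of $|w^D|^2$ and $|w^{-D}|^2$ would then give $p_k\bar p_l=\bar p_kp_l$ for all $k,l$. The functions $w^{\pm D}$ would be proportional, which is false.

The quotient $q=w^D/w^{-D}$ is analytic in $(\rho,\phi)$ near $\rho=0$, where it equals $e^{2iD\phi}$. We can therefore use $(\rho,\arg q)$ as local coordinates. The function $\log|q|$ vanishes for $\rho=0$. By the claim and analyticity, it does not vanish on any open set. Hence there is a point $\theta_0$, with $\rho>0$ small, at which both $\log|q|$ and its $\rho$-derivative in these coordinates are nonzero. Put $q_0=q(\theta_0)$. Then $|q_0|\neq1$, $w^{-D}(\theta_0)\ne0$, and $\psi=w^{-D}(q-q_0)$ maps a neighborhood of $\theta_0$ diffeomorphically onto a neighborhood of $0$ in $\CC$.

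Let $w=\sum t_jw^j\neq0$ satisfy $\re(\psi\bar w)\ge0$, and let $l$ be the least $|j|$ with $t_j\ne0$. If $l<D$, dividing by $\rho^{D+l}$ and letting $\rho\to0$ contradicts $(*)$. So $w=t\psi+t'w^{-D}$. Since $\psi$ takes all arguments arbitrarily near $\theta_0$, we must have $w(\theta_0)=0$. Hence $t'=0$.
\end{proof}

For a real bounded periodic function $\gamma$, the product $\gamma\psi$ has frequencies in $\mathcal Z$. Let $\cP\gamma\in V$ be its part with frequencies in $\cK$, so that $(\cP\gamma,w)=[\gamma\psi\bar w]$ for $w\in V$. Set
\[
V_+=\{f\in V:(f,\psi)\text{ is real and positive}\}.
\]

\begin{Lemma}\label{cell}
For every compact set $F\subset V_+$ there is $K$ with the following property. If $T\ge1$, $f\in F$ and $\zeta\in\CC$ with $|\zeta|\le T$, then $\zeta\Xi+f=\cP\gamma$ for some periodic $\gamma$ satisfying
\[
K^{-1}\le\gamma\le KT^{2+2/D}.
\]
\end{Lemma}

\begin{proof}
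\emph{Step 1: the case $\zeta=0$.} Consider the convex cone $\{\cP\gamma:\inf\gamma>0\}$. By Lemma \ref{profile}(b), its dual cone for $\re(\cdot,\cdot)$ is $\{t\psi:\re t\ge0\}$. Its closure is therefore $\overline{V_+}$. In finite dimension, a convex set contains the relative interior of its closure. So this cone contains $V_+$.

A compact set $F'\subset V_+$ lies in the convex hull of finitely many points of $V_+$. Consequently, every element of $F'$ is $\cP\gamma$ for some $\gamma$ lying between two positive constants that depend only on $F'$.

\emph{Step 2: concentration at the zero of $\psi$.} Let $\mathbb D$ be the unit disc. For real $g\in L^\infty(\mathbb D)$ and small $r>0$, let $\gamma_r$ be the periodic extension of $(2\pi/3)^2r^{-2D-2}g(\theta/r)$, taken to be zero outside $r\mathbb D$ in the period cell centered at $0$. Then
\[
(\cP\gamma_r,w^j)=r^{|j|-D}\mathcal M_j^r(g),\qquad
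\mathcal M^r_j(g)=\int_{\mathbb D}g(\theta)\,\frac{\psi(r\theta)}{r^D}\,\frac{\overline{w^j(r\theta)}}{r^{|j|}}\,d\theta .
\]
As $r\to0$, the functionals $\mathcal M_j^r$ converge in norm to
\[
\mathcal M^0_j(g)=\int_{\mathbb D}g\,\rho^{D+|j|}(e^{iD\phi}-q_0e^{-iD\phi})e^{-ij\phi}\,d\theta .
\]
Let $\mathcal M^r=(\mathcal M_j^r)_{|j|<D}$. By $(*)$, no nonzero real linear form on $\CC^{2D-1}$ annihilates the range of $\mathcal M^0$, so $\mathcal M^0$ is onto. Also $\mathcal M^0(1)=0$. For small $r$, the maps $\mathcal M^r$ thus have uniformly bounded right inverses, and $\mathcal M^r(1)\to0$.

By perturbing the constant function $1$, we obtain $r_0,\delta_0>0$ with the following property. If $r\le r_0$ and $|z|\le\delta_0$, there is $g$ with $0\le g\le2$, $\mathcal M_0^r(g)=z$, and $\mathcal M^r_j(g)=0$ for $0<|j|<D$. For this $g$, put $R=\cP\gamma_r-r^{-D}z\,\Xi$. Then $(R,w^j)=0$ for $|j|<D$, and $(R,w^{\pm D})=\mathcal M^r_{\pm D}(g)$ is bounded. So $\|R\|\le K_0$, uniformly in $r$ and $z$. Since $\psi(0)=0$, the number $(R,\psi)=[\gamma_r|\psi|^2]$ is real.

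\emph{Step 3: conclusion.} Choose $s>0$ so small that the compact set
\[
F'=\{f-sR:\ f\in F,\ \|R\|\le K_0,\ (R,\psi)\in\R\}
\]
lies in $V_+$. Take $r=r_1T^{-1/D}$ with $r_1=\min(r_0,(s\delta_0)^{1/D})$, and apply Step 2 with $z=r^D\zeta/s$. By Step 1, $f-sR=\cP\gamma'$ with $\gamma'$ between two fixed positive constants. The function $\gamma=s\gamma_r+\gamma'$ has the required properties.
\end{proof}

\subsubsection{The transport problem}

For $k\in\cK$ we define a constant vector field on $\TT^{m-1}\times\R$ by
\[
X_k=k_1\partial_1+k_2\partial_2+\partial_3\quad(m=3),\qquad X_k=(2k_1+1)\partial_1+\partial_2\quad(m=2).
\]
When $m=2$ we have $\cK=\{(-5,0),(4,3),(4,-3)\}$, and the fields are $\pm9\partial_1+\partial_2$. In both cases the $X_k$ span $\R^m$. There is also an index $k_*$ such that $X_k\ne X_{k_*}$ for all $k\ne k_*$. Let $\widehat\cB\subset\TT^{m-1}\times\R$ be the preimage of $\cB$.

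\begin{Lemma}\label{transport}
There are locally Lipschitz functions $y_k$, $k\in\cK$, on $\TT^{m-1}\times\R$, which vanish on $\widehat\cB$ and are smooth outside it, and a constant $K=K(\cB,D)\ge1$, with the following property. If $T\ge1$, $x\notin\widehat\cB$ and $|x_m|\le2T$, then
\[
\mathcal F(x):=\sum_{k\in\cK}(X_ky_k)(x)\,e^{ik\cdot\theta}
\]
equals $\cP\gamma$ for some periodic $\gamma$ with $1\le\gamma\le KT^{2+2/D}$.
\end{Lemma}

\begin{proof}
We seek $y_k=x_mY_k+Z_k$, with $Y_k$ and $Z_k$ defined on $\TT^m$. We need the part of $\mathcal F$ that grows with $x_m$ to be a multiple of $\Xi$. To achieve this we use products of directional derivatives, a classical device in tomography.

Let $\mathcal X$ be the set of distinct fields among the $X_k$, and let $N\ge2$ be its cardinality. Let $\mathcal D_k$ be the product of the fields in $\mathcal X\setminus\{X_k\}$. Choose a linear form $\ell$ on $\R^m$ which is annihilated by $X_{k_*}$ and by no other element of $\mathcal X$. A suitable multiple $Q$ of $\ell^{N-1}$ then satisfies $\mathcal D_kQ=\delta_{kk_*}/\bar\psi_{k_*}$.

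The ball $\cB$ has a simply connected neighborhood in $\TT^m$. Lifting it to $\R^m$, we regard $Q$ as a function on it. Let $\chi$ be a smooth cutoff supported in this neighborhood and equal to $1$ near $\cB$. Define
\[
Y_k=\delta_{kk_*}/\bar\psi_{k_*}-\mathcal D_k(\chi Q)\in C^\infty(\TT^m).
\]
These functions vanish near $\cB$. The function $g=X_kY_k=-\big(\prod_{X\in\mathcal X}X\big)(\chi Q)$ does not depend on $k$. The mean of $\sum\bar\psi_kY_k$ over $\TT^m$ is $1$.

Let $\mathcal U=\TT^m\setminus\cB$, a connected open set with smooth boundary, and let $s=|\TT^m|/|\mathcal U|$. Then $s-\sum\bar\psi_kY_k$ has integral zero over $\mathcal U$. So there is a complex vector field $J\in C^\infty(\overline{\mathcal U})$ with
\[
\dv J=s-\sum_k\bar\psi_kY_k\ \text{ in }\mathcal U,\qquad J=0\ \text{ on }\partial\mathcal U .
\]
To construct it, first solve the equation in a collar of $\partial\mathcal U$ by integrating along normals, and cut off. The remainder has compact support and integral zero. It is the divergence of a compactly supported field, because $\mathcal U$ is connected.

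Extend $J$ by zero to $\cB$. Since the $X_k$ span $\R^m$ and $\psi_k\ne0$, we can write $J=\sum\bar\psi_kZ_kX_k$, where each $Z_k$ is a fixed linear combination of the components of $J$. Then
\[
X_k(x_mY_k+Z_k)=x_mg+f_k,\qquad f_k=Y_k+X_kZ_k,\qquad\sum_kf_k\bar\psi_k=s\ \text{ in }\mathcal U .
\]
Thus, outside $\widehat\cB$, we have $\mathcal F=x_mg\,\Xi+f$, where $g$ is bounded and $f$ stays in a compact subset of $V_+$. Apply Lemma \ref{cell}, with $T$ replaced by a fixed multiple of $T$. Multiplying all the $y_k$ by one large constant makes the lower bound on $\gamma$ equal to $1$.
\end{proof}

\subsubsection{Construction of the coupling}

Let $\Lambda_T(c)$ be the infimum of $\int_0^T\!\int_\omega|u_{2,t}|^2$ over the solutions of \eqref{sys} with $e_0(U_1)+e_1(U_2)(0)=1$.

\begin{Proposition}\label{dense}
Assume (H), and let $K$ be the constant of Lemma \ref{transport}. Let $T\ge1$ and $M\ge KT^{2+2/D}$. For every $c_0\in\mathcal C_M$ and $\delta>0$, there is $c\in\mathcal C_M$ with $\|c-c_0\|_{L^1}<\delta$ and $\Lambda_T(c)<\delta$.
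\end{Proposition}

\begin{proof}
\emph{Step 1: the tube.} Write $x''=(x_m,\dots,x_d)$ and $\bar x=(x_1,\dots,x_m)$. Let $\ee=(1,\sigma,0,\dots,0)\in\R^{d-m+1}$, with $\sigma>0$ and $\sigma T$ small. The segment $[0,T]\ee$ projects injectively to the torus, as its second coordinate shows. So does its open $r$-neighborhood $\mathcal N$, for small $r<1$. We regard $\cT=\TT^{m-1}\times\mathcal N$ as an open subset of $\TT^d$, on which $x''$ has real coordinates and $|x_m|\le2T$.

By (H), we can choose $\sigma$, and then $r$, so that:
\begin{itemize}
\item if $x\in\cT\cap O$, then $\bar x\notin\widehat\cB$;
\item if $x\in\cT\cap\omega$, then $\bar x$ lies over a fixed compact subset of the interior of $\cB$;
\item $M|\cT|<\delta$.
\end{itemize}
Fix a smooth function $\varphi_0(x'')$, compactly supported in $\{|x''|<r\}$, with norm $1$ in $L^2(\cT)$.

\emph{Step 2: the wave vectors.} We define an injective affine map $\xi:\R^2\to\R^d$ and a number $\lambda\ge1$ such that
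\begin{equation}\label{res}
\text{for }k\in\mathcal Z,\qquad|\xi(k)|=\lambda\iff k\in\cK .
\end{equation}
If $m=3$, take $\xi(k)=(k,\ee)$ and $\lambda^2=5^{2D}+|\ee|^2$.

If $m=2$, let $\ee^\perp$ be a unit vector orthogonal to $\ee$, and let $s=83\cdot2^{-l}<1/2$, where $l$ is a large integer. Take
\[
\xi(k)=\big(2k_1+1-s,\ \ee+2\sqrt s\,k_2\,\ee^\perp\big),\qquad\lambda^2=(9+s)^2+|\ee|^2 .
\]
With $j=2k_1+1$, the equation $|\xi(k)|=\lambda$ implies $|j|\le9$ and is equivalent to
\[
j^2-81=s\,(2j+18-4k_2^2).
\]
The prime $83$ must then divide $81-j^2$. So the solutions are given by $j=\pm9$ and $4k_2^2=2j+18$, which proves \eqref{res}.

Write $\xi(k)\cdot x=\xi(0)\cdot x+k\cdot\Theta(x)$, where $\Theta$ is linear of rank two. Let $n\to\infty$ through the integers, and through multiples of $2^l$ if $m=2$. The functions
\[
E_k=e^{in(\xi(k)\cdot x-\lambda t)}\quad(k\in\mathcal Z),\qquad\varphi(t,x)=\varphi_0(x''-t\ee/\lambda)
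\]
are well defined on $[0,T]\times\cT$, and $\varphi(t)$ has compact support in $\cT$.

\emph{Step 3: the coupling.} Let $\varepsilon>0$. The function $\mathcal F(\bar x)$ is bounded on $\cT$. By Lemma \ref{transport}, we can therefore partition $\{x\in\cT:\bar x\notin\widehat\cB\}$ into finitely many measurable sets $\cT_j$, and choose periodic functions $1\le\gamma_j\le M$, so that $\|\mathcal F(\bar x)-\cP\gamma_j\|\le\varepsilon$ on $\cT_j$. Define
\[
c_n(x)=\begin{cases}
\gamma_j(n\Theta(x))&\text{if }x\in\cT_j,\\
0&\text{if }x\in\cT,\ \bar x\in\widehat\cB,\\
c_0(x)&\text{if }x\notin\cT .
\end{cases}
\]
By Step 1, $c_n\in\mathcal C_M$ and $\|c_n-c_0\|_{L^1}<\delta$.

\emph{Step 4: approximate solutions.} By mollification we obtain smooth functions $\tilde y_k(\bar x)$ which vanish on $\cT\cap\omega$ and satisfy $\|\varphi_0\|_\infty\|X_k(\tilde y_k-y_k)\|_{L^2(\cT)}\le\varepsilon$. Set
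\[
\tilde u_1=\varphi\sum_{k\in\cK}\psi_kE_k,\qquad\tilde u_2=\frac{\varphi}{2in}\sum_{k\in\cK}\tilde y_kE_k ,
\]
extended by zero outside $\cT$. Then $\tilde u_2=0$ on $[0,T]\times\omega$.

Let $\mathcal W=\partial_t^2+A$ and $L_k=\lambda\partial_t+\xi(k)\cdot\nabla$. For smooth $F$,
\begin{equation}\label{wkb}
\mathcal W(FE_k)=\big(n^2(|\xi(k)|^2-\lambda^2)F-2in\,L_kF+\mathcal WF\big)E_k .
\end{equation}
If $m=3$, then $L_k\varphi=0$ and $L_k(\varphi\tilde y_k)=\varphi X_k\tilde y_k$ for $k\in\cK$. If $m=2$, these identities hold up to errors that are $O(\sqrt s)$ in $C^1$. In that case we now fix $s$ so small that the errors are at most $\varepsilon$.

Below, $K'$ denotes constants independent of $\varepsilon$ and $n$. For $k\in\cK$ and $F\in C^1_c(\cT)$, an integration by parts gives $\|FE_k\|_{H^{-1}}\le K'n^{-1}\|F\|_{C^1}$. Hence \eqref{res} and \eqref{wkb} yield
\begin{equation}\label{r1}
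\limsup_{n\to\infty}\|\mathcal W\tilde u_1\|_{L^2(0,T;H^{-1})}\le K'\varepsilon .
\end{equation}
Expand $\gamma_j\psi=\sum_{k\in\mathcal Z}g_{jk}e^{ik\cdot\theta}$. On $\cT_j$ we have $c_n\tilde u_1=\varphi\sum_{k\in\mathcal Z}g_{jk}E_k$, and $|g_{jk}-X_ky_k|\le\varepsilon$ for $k\in\cK$. Over $\widehat\cB$, both $c_n$ and $X_ky_k$ vanish almost everywhere. So \eqref{wkb} also yields
\begin{equation}\label{r2}
\limsup_{n\to\infty}\|\mathcal W\tilde u_2+c_n\tilde u_1-R_n\|_{L^2((0,T)\times\TT^d)}\le K'\varepsilon,\qquad
R_n=\sum_j\one_{\cT_j}\varphi\sum_{k\in\mathcal Z\setminus\cK}g_{jk}E_k .
\end{equation}

\emph{Step 5: the nonresonant terms.} We claim that the solution of $\mathcal Wp=R_n$ with zero data tends to $0$ in energy, uniformly on $[0,T]$. By the energy estimate, it is enough to prove this for sources that approximate $R_n$ arbitrarily well in $L^2$, uniformly in $n$.

Since $\Theta$ has rank two, $\int_{\cT}|h(n\Theta(x))|\,dx$ is bounded by a fixed multiple of $[\,|h|\,]$ for periodic $h$, uniformly in $n$. We may therefore truncate the series in $R_n$. We may then replace each $\one_{\cT_j}\varphi$ by a function $F\in C_c^\infty((0,T)\times\cT)$. It remains to treat one source $FE_k$ with $k\notin\cK$. By \eqref{res} and \eqref{wkb}, the function
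\[
\frac{FE_k}{n^2(|\xi(k)|^2-\lambda^2)}
\]
solves the equation up to $O(1/n)$ in $L^2$. It has zero initial data and energy norm $O(1/n)$. The claim follows.

\emph{Step 6: conclusion.} Let $(u_1,u_2)$ solve \eqref{sys} with coupling $c_n$ and with the initial data of $(\tilde u_1,\tilde u_2)$. By \eqref{r1}, $\limsup_n\|u_1-\tilde u_1\|_{L^\infty(0,T;L^2)}\le K'\varepsilon$. Since $|c_n|\le M$, estimate \eqref{r2} and Step 5 give
\[
\limsup_{n\to\infty}\ \sup_{[0,T]}e_1(U_2-\widetilde U_2)\le K'\varepsilon^2 .
\]
Now $\tilde u_2$ vanishes on $\omega$, while $\|u_1(0)\|_{L^2}^2\to\sum|\psi_k|^2>0$. Hence $\limsup_n\Lambda_T(c_n)\le K'\varepsilon^2$. It remains to choose $\varepsilon$ small and then $n$ large.
\end{proof}

\subsubsection{End of the proof of Theorem \ref{lower}}

\begin{proof}[Proof of (b) and (c)]
Choose $D$ with $D/(2D+2)\ge\nu$, taking $D=1$ if $d=3$. For $M\ge K$, the time $T=(M/K)^\nu$ satisfies the hypotheses of Proposition \ref{dense}.

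For fixed initial data, the map $c\mapsto cu_1$ is continuous from $\mathcal C_M$ to $L^2((0,T)\times\TT^d)$, by dominated convergence. So the observation depends continuously on $c$, and $\Lambda_T$ is upper semicontinuous. The sets $\{\Lambda_T<1/j\}$, $j\ge1$, are thus open, and they are dense by Proposition \ref{dense}. By Baire's theorem, their intersection $\{\Lambda_T=0\}$ is a dense $G_\delta$ set. This proves (b). Part (c) follows from (b) and Theorem \ref{wave}.
\end{proof}

\begin{proof}[Proof of (a)]
We bend the walls of the cubic tiling so that they contain no line. Let
\[
g(x)=\sum_{j=1}^d4^{-j}\sin x_j,\qquad\Psi(x)=x+g(x)(1,\dots,1).
\]
We have $|g|<1/3$ and $\det d\Psi=1+\sum\partial_jg>2/3$. The map $\Psi$ is an increasing bijection of each line of direction $(1,\dots,1)$, and it commutes with the translations of $2\pi\Z^d$. It is therefore a diffeomorphism of $\R^d$ and of $\TT^d$. For $b\le\pi$, let $Q_b=\Psi^{-1}((-b,b)^d)\subset\TT^d$.

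Every geodesic meets $Q_\pi$. Otherwise $\prod_i\cos(\Psi_i/2)$ would vanish on a line, of direction $\eta$ say. By analyticity, some $\Psi_i=x_i+g$ would be constant on that line. As $g$ is bounded, $g$ itself would be constant there. Let $j$ be the least index with $\eta_j\ne0$. Along the line, the component of $g$ of frequency $|\eta_j|$ has amplitude at least $4^{-j}-\sum_{l>j}4^{-l}>0$, a contradiction.

By compactness of the unit tangent bundle, $\omega=Q_b$ satisfies (GCC) for some $b\in(1,\pi)$. Take $b'\in(b,\pi)$ and $O=\TT^d\setminus\overline{Q_{b'}}$. The lift of $\overline{Q_{b'}}$ to $\R^d$ has components of bounded diameter, so $O$ satisfies (GCC) too.

On the slice $\TT^m$ we have $|\Psi_i|<1/3$ for $i>m$, and $(\Psi_1,\dots,\Psi_m)$ is the analogous diffeomorphism of $\TT^m$. Choose a smooth convex body in $(-b',b')^m$ whose interior contains $[-b,b]^m$. Its preimage under this diffeomorphism is a ball $\cB$ as required in (H).
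\end{proof}

\begin{Remark}
The construction sets the coupling to zero on $\cT\cap\omega$. So, if $\omega\cap O=\emptyset$, part (b) also holds in the class of couplings $c\in\mathcal C_M$ that vanish on $\omega$.

There is also a consequence for smooth couplings. Apply Proposition \ref{dense} to a neighborhood of $\overline O$ that still satisfies (H) with the same ball, and mollify the resulting coupling. By upper semicontinuity, the infimum of $\Lambda_T$ over $\mathcal C_M\cap C^\infty$ is zero for $T=(M/K)^\nu$. Thus, under (H), no observability estimate that is uniform over the smooth couplings in $\mathcal C_M$ can hold in this time.
\end{Remark}

\section{Conclusion and perspectives}

Under (B) and (C), an abstract $2$-coupled cascade is observable after the time $\tau+8\sqrt{\alpha_0\kappa}$, with explicit constants, and this bound is asymptotically optimal. For wave equations on tori of dimension at least three, the geometric description of the minimal time does not extend from smooth to bounded measurable couplings. From dimension four on, for regions satisfying (H) and (GCC), the worst-case exponent is exactly the abstract exponent $1/2$.

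Several questions remain. In dimension three we only know that the worst-case exponent lies between $1/4$ and $1/2$. In dimension two we do not know whether the time can be unbounded for time-independent scalar couplings. Our lower bound uses internal observation and condition (H), and other geometries, including boundary observation, may allow shorter times. Finally, the lower bound concerns exact controllability of the whole cascade. Insensitizing controls involve only a subspace of initial data, and their worst-case time is not determined here.

\begin{thebibliography}{99}

\bibitem{AB03} F. Alabau-Boussouira, \emph{A two-level energy method for indirect boundary observability and controllability of weakly coupled hyperbolic systems}. SIAM J. Control Optim. 42, 871--906 (2003).

\bibitem{AB} F. Alabau-Boussouira, \emph{Insensitizing exact controls for the scalar wave equation and exact controllability of $2$-coupled cascade systems of PDE's by a single control}. Math. Control Signals Systems 26, 1--46 (2014). Numbering refers to arXiv:1401.7323.

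\bibitem{ABn} F. Alabau-Boussouira, \emph{A hierarchic multi-level energy method for the control of bidiagonal and mixed $n$-coupled cascade systems of PDE's by a reduced number of controls}. Adv. Differential Equations 18, 1005--1072 (2013).

\bibitem{ABL} F. Alabau-Boussouira and M. L\'eautaud, \emph{Indirect controllability of locally coupled wave-type systems and applications}. J. Math. Pures Appl. 99, 544--576 (2013).

\bibitem{AKM} F. Ammar Khodja and Y. Mokhtari, \emph{Boundary controllability of two coupled wave equations with space-time first-order coupling in 1-D}. arXiv:2104.08960 (2021).

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}. SIAM J. Control Optim. 30, 1024--1065 (1992).

\bibitem{CZ} C. Castro and E. Zuazua, \emph{Concentration and lack of observability of waves in highly heterogeneous media}. Arch. Ration. Mech. Anal. 164, 39--72 (2002).

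\bibitem{CLW} Y. Cui, C. Laurent and Z. Wang, \emph{On the observability inequality of coupled wave equations: the case without boundary}. ESAIM Control Optim. Calc. Var. 26, article 14 (2020).

\bibitem{Dager} R. D\'ager, \emph{Insensitizing controls for the 1-D wave equation}. SIAM J. Control Optim. 45, 1758--1768 (2006).

\bibitem{DLRL} B. Dehman, J. Le Rousseau and M. L\'eautaud, \emph{Controllability of two coupled wave equations on a compact manifold}. Arch. Ration. Mech. Anal. 211, 113--187 (2014).

\bibitem{FZ} F. Fanelli and E. Zuazua, \emph{Weak observability estimates for 1-D wave equations with rough coefficients}. arXiv:1305.0530 (2013).

\bibitem{LLZ} Z. Liao, Q. L\"u and X. Zhang, \emph{Observability of wave equations with time- and space-dependent potentials: a counterexample under GCC and a positive criterion on the disk}. arXiv:2610.25327 (2026).

\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Vol. 1. Masson, Paris (1988).

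\bibitem{Lions89} J.-L. Lions, \emph{Remarques pr\'eliminaires sur le contr\^ole des syst\`emes \`a donn\'ees incompl\`etes}. Actas del Congreso de Ecuaciones Diferenciales y Aplicaciones, Universidad de M\'alaga, 43--54 (1989).

\bibitem{RT} J. Rauch and M. Taylor, \emph{Exponential decay of solutions to hyperbolic equations in bounded domains}. Indiana Univ. Math. J. 24, 79--86 (1974).

\bibitem{RdT} L. Rosier and L. de Teresa, \emph{Exact controllability of a cascade system of conservative equations}. C. R. Math. Acad. Sci. Paris 349, 291--296 (2011).

\bibitem{Schinzel} A. Schinzel, \emph{Sur l'existence d'un cercle passant par un nombre donn\'e de points aux coordonn\'ees enti\`eres}. Enseign. Math. (2) 4, 71--72 (1958).

\bibitem{Tebou} L. Tebou, \emph{Locally distributed desensitizing controls for the wave equation}. C. R. Math. Acad. Sci. Paris 346, 407--412 (2008).

\end{thebibliography}
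\end{document}
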